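# Nearly Instance-Optimal Nonparametric Iterative Machine Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many correctly labeled examples a teacher needs to bring a functional gradient descent learner within uniform error $\varepsilon$ of a target function. The greedy teacher of Zhang et al. (2023a) is guaranteed to succeed after $O(\varepsilon^{-2})$ examples. For nondegenerate analytic kernels on $[0,1]^d$, including the Gaussian kernel, we determine the iterative teaching dimension of every continuous target, up to a polylogarithmic factor and a factor of three in the accuracy. The answer is an explicit quantity from kernel approximation. It is bounded when the initial error is a mixture of kernel functions, and then $\log^{O(d)}(1/\varepsilon)$ examples suffice. For Gaussian kernel mixtures with a density, both the greedy and the random teacher need $\varepsilon^{-1+o(1)}$ examples along a sequence of accuracies, so the improvement is exponential. Our teacher moves three zeros of the error around closed loops. This rotates the error, at almost constant norm, into a direction that the learner can remove quickly.

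## 1 Introduction

In iterative machine teaching (Liu et al., 2017), a teacher who knows the target chooses the examples on which a learner takes gradient steps. The least number of steps that achieves a given accuracy is the *iterative teaching dimension* (ITD).

Zhang et al. (2023a) extended this model to learners in a reproducing kernel Hilbert space (RKHS). They analyzed Random Functional Teaching (RFT), which samples inputs at random, and Greedy Functional Teaching (GFT), which shows the input with the largest error. Their main theorem bounds the ITD of GFT. In terms of the uniform error $\varepsilon$, the bound has order $\varepsilon^{-2}$ (see Appendix A).

Polynomial bounds may look unavoidable. The teacher controls neither the labels nor the learning rate, and a smooth kernel is extremely ill-conditioned. *How short can a teaching sequence for a given target be?* We answer this question for smooth kernels, and the answer can be exponentially smaller than the length of the greedy sequence. Our contributions are as follows.

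- We define a quantity $\mathcal C(\varepsilon)$ that depends only on how the initial error can be approximated by kernel expansions. Every teacher needs $\Omega(\mathcal C(\varepsilon))$ examples (Theorem 9).
- We construct Holonomic Functional Teaching (HFT), which reaches error $3\varepsilon$ with $\mathcal C(\varepsilon)$ examples times an overhead (Theorem 11). The overhead is polylogarithmic for analytic kernels and subpolynomial for $C^\infty$ kernels. The target need not lie in the RKHS, and the teacher need not know the loss or the learning rates.
- For analytic kernels we obtain ITD $\log^{O(d)}(1/\varepsilon)$ for kernel mixtures (Corollary 13) and an exponential separation from GFT and RFT (Proposition 14). Under a source condition of order $\alpha$ we obtain the sharp exponent $2(1-\alpha)/(1+\alpha)$, where random examples give $2/(1+\alpha)$ (Corollary 15).

We assume more about the loss and the kernel than Zhang et al. do, and less about the target. Our assumptions cover the square loss and the Gaussian kernel of their regression experiments.

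## 2 Related Work

**Machine teaching.** Liu et al. (2017) give conditions under which finite-dimensional learners can be taught exponentially fast. Lessard et al. (2019) treat finite-dimensional teaching with freely chosen labels as time-optimal control, and observe that circuitous sequences can be much shorter than greedy ones. The closest work is Zhang et al. (2023a), whose model we use. It has since been extended to multiple learners and to attention learners (Zhang et al., 2023b; 2026). Kumar et al. (2021) study batch teaching of kernel perceptrons, where the learner solves an optimization problem exactly. We know of no earlier characterization of the nonparametric ITD for individual targets.

**Functional optimization.** RFT is noiseless stochastic gradient descent. For the square loss, Berthier et al. (2020) prove that its best mean squared error is $O(t^{-1-\alpha})$ when the target and the features have regularity $\alpha$, with nearly matching lower bounds. Without regularity, the last iterate has risk $O(1/t)$ for quadratic losses (Dereziński and Dong, 2026) and $\widetilde O(1/t)$ for smooth convex losses (Schliserman and Koren, 2026). For the square loss, GFT is matching pursuit with shrinkage, whose known rates on mixtures are polynomial (Klusowski and Siegel, 2023). Greedy kernel interpolation can be much faster (Wenzel et al., 2021), but it refits all coefficients at each step, which our learner cannot do. Our Lemma 8 is the standard potential argument for online gradient descent (Cesa-Bianchi et al., 1996).

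**Products of projections.** Our construction borrows several ideas. Slowly varying projections approximate the parallel transport of Kato (1950), and closed loops of projections produce holonomies (Anandan and Pines, 1989). Curvature generates the holonomy algebra (Ambrose and Singer, 1953), a fact exploited in holonomic quantum computation (Zanardi and Rasetti, 1999). Correcting an approximate rotation repeatedly is familiar from the Solovay–Kitaev theorem (Dawson and Nielsen, 2006). What we add is a quantitative version in an infinite-dimensional RKHS whose cost matches the teaching lower bound. We prove all the facts about transport that we use.

## 3 Notations

Let $\mathcal X=[0,1]^d$, and let $K$ be a positive definite kernel with $K(x,x)\le1$ and RKHS $\mathcal H$. Put $K_x=K(x,\cdot)$. We write $\|\cdot\|$ for the RKHS norm and the operator norm, so $\|f\|_\infty\le\|f\|$.

An *expansion* is a finite sum $g=\sum_i c_iK_{x_i}$ over distinct points, and $\|g\|_1=\sum_i|c_i|$. For $a,b\in\mathcal H$, let $(a\otimes b)f=\langle b,f\rangle a$ and $a\wedge b=a\otimes b-b\otimes a$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and $d$.

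Assumption 4 below makes the set $\mathcal D=\{\partial_x^\nu K_x:x\in\mathcal X,\ |\nu|\le2\}$ compact in $\mathcal H$.

**Definition 1.** The norm $\|\cdot\|_V$ is the gauge of the closed absolutely convex hull of $\mathcal D$. The norm $\|\cdot\|_{\mathcal A}$ is the gauge of the absolutely convex hull of $\{a\otimes b:a,b\in\mathcal D\}$, closed in operator norm. Both may take the value $\infty$.

**Definition 2.** For $0<\rho\le1/2$, the *resolution* $\Lambda(\rho)$ is the least integer $\Lambda\ge2$ with the following property. There are at most $\Lambda$ points $z_i$ such that every element of $\mathcal D$ lies within $\mathcal H$-distance $\rho$ of some $\sum_ic_iK_{z_i}$ with $\sum_i|c_i|\le\Lambda$.

The resolution is finite by compactness, and it is nonincreasing in $\rho$.

## 4 Nearly Optimal Nonparametric Teaching

We first fix the model, then describe the teacher, and finally prove the lower and upper bounds. Proofs are in Appendix B.

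### 4.1 Teaching settings

The target $f^*$ is continuous, and the learner starts at $f^0\in\mathcal H$. At time $t$ the teacher picks any $x^t\in\mathcal X$ and shows the true label $f^*(x^t)$. The learner, with loss $\mathcal L$ and learning rate $\eta^t$, updates
$$f^{t+1}=f^t-\eta^t\,\partial_1\mathcal L\big(f^t(x^t),f^*(x^t)\big)K_{x^t}.$$

**Assumption 3.** We have $\partial_1\mathcal L(b,b)=0$, and there are $0<\theta\le\Theta\le1$ such that $\theta\le\eta^t\,\partial_1\mathcal L(a,b)/(a-b)\le\Theta$ for all $t$ and all $a\ne b$.

For the square loss with constant learning rate $\eta\le1/2$, this holds with $\theta=\Theta=2\eta$. In general the residual $r^t=f^*-f^t$ satisfies
$$r^{t+1}=r^t-c_tK_{x^t},\qquad c_t=\gamma_t\,r^t(x^t),\qquad \gamma_t\in[\theta,\Theta].\tag{1}$$

**Assumption 4.** The feature map $x\mapsto K_x$ is $C^2$ from $\mathcal X$ to $\mathcal H$. For any finite set of distinct points, the vectors $K_x$ and $\partial_iK_x$ at these points are linearly independent.

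Let $\mathrm{ITD}(\varepsilon)$ be the least $T$ for which some inputs $x^0,\dots,x^{T-1}$ give $\|r^T\|_\infty\le\varepsilon$. Throughout, $0<\varepsilon\le\|r^0\|_\infty/3$.

**Definition 5.** The *teaching complexity* of the target is
$$\mathcal C(\varepsilon)=\inf_{g:\ \|r^0-g\|_\infty\le\varepsilon}\ \min\Big\{\frac{\|g\|_1}{\|g\|},\ \frac{\|g\|}{\varepsilon}\Big\}^2,\tag{2}$$
where $g$ ranges over expansions.

Every admissible $g$ has $\|g\|_1\ge\|g\|\ge2\varepsilon$, so $\mathcal C(\varepsilon)\ge1$. If $f^*\in\mathcal H$, the second term gives $\mathcal C(\varepsilon)\le\|r^0\|^2/\varepsilon^2$, which is the order of the greedy bound. The improvement comes from the first term, which has no explicit factor $1/\varepsilon$.

### 4.2 Functional teaching algorithms

**Greedy Functional Teaching.** GFT picks $x^t\in\arg\max_x|r^t(x)|$. We use it as the last phase of our algorithm.

**Holonomic Functional Teaching.** Fix an expansion $g$ such that $h=r^0-g$ has $\|h\|_\infty\le\varepsilon$. Then $r^t=s^t+h$ with $s^t\in\mathcal H$ and $s^0=g$. The teacher's task is to make $s^t$ small.

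Choose $\ell\in(0,1/4]$ such that $K(x,x')>0$ whenever $|x-x'|\le3\ell$. Let $M$ be the set of triples $m=(x_1,x_2,x_3)\in\mathcal X^3$ whose pairwise distances are at most $3\ell$ and whose first coordinates increase by at least $\ell$ from each point to the next. The set $M$ is compact and convex with nonempty interior, and every $x\in\mathcal X$ occurs in some triple.

Let $Q_m$ be the orthogonal projection onto $\mathcal N_m=\operatorname{span}\{K_{x_1},K_{x_2},K_{x_3}\}$, and let $P_m=I-Q_m$. Let $q_m\in\mathcal N_m$ interpolate $h$ at the three points. Then
$$\pi_m(s)=P_ms-q_m$$
is the projection onto the affine space of those $s$ for which $s+h$ vanishes on the triple. The teacher can force this projection without knowing the $\gamma_t$.

**Lemma 6.** Cycling $n$ times through the points of $m\in M$ takes a residual $s+h$ to a residual $s'+h$ with $\|s'-\pi_m(s)\|\le e^{-c\theta n}\|s-\pi_m(s)\|$.

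Fix two triples $m_0,m_1\in M$ that have no common point and satisfy $\|P_{m_0}-P_{m_1}\|<1$. We abbreviate the subscripts $m_0,m_1$ to $0,1$. Since $\mathcal N_0\cap\mathcal N_1=\{0\}$ and both spaces are finite-dimensional, $P_0+P_1\succeq cI$. After exchanging the two triples if necessary, we therefore have
$$\|P_0g\|\ge c\|g\|.\tag{3}$$
Put $\mathcal H_0=P_0\mathcal H$.

Consider a polygonal path $m(\sigma)$ in $M$ that traverses each segment in unit time, and write $Q(\sigma)=Q_{m(\sigma)}$. Its *transport* $U$ solves
$$U'=[Q',Q]\,U,\qquad U(0)=I.$$
For a loop based at $m_0$ with final transport $U$, the orthogonal operator $W=UP_0+Q_0$ is its *holonomy*. Let $\operatorname{len}(W)$ be the least number of segments of a loop with holonomy $W$. The main ingredient of HFT is that short loops produce essentially arbitrary rotations.

**Proposition 7.** Let $A=P_0AP_0$ be skew-adjoint with $\|A\|_{\mathcal A}\le a$, where $a\ge1$. For every $0<\rho\le1/2$ there is a holonomy $W$ with
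$$\|W-e^A\|\le Ca\rho,\qquad \operatorname{len}(W)\le Ca\,\Lambda(\rho)^{136}\log(1/\rho).$$

For sufficiently large constants $C_0,\dots,C_3$, set
$$\rho=\Big(2+\frac{\|g\|}{\varepsilon}\Big)^{-1},\qquad \kappa=C_0\frac{\|g\|_1}{\|g\|},\qquad D=\Lambda(\rho)^{136}\log\frac1\rho,$$
$$k=\lceil C_1\kappa D\rceil,\qquad N=\lceil C_2k^2/\kappa\rceil.\tag{4}$$
Thus $1<\kappa\le k\le N$. To *enforce* a triple means to cycle through it $\lceil C_3\theta^{-1}\log(1/\rho)\rceil$ times.

> **Algorithm 1: Holonomic Functional Teaching**
>
> **Input:** $f^*$, $f^0$, $\varepsilon$, $\theta$.
>
> 1. Choose an admissible $g$ whose value in (2) is at most $2\mathcal C(\varepsilon)$. Arrange (3), set the parameters (4), and put $y=P_0g$.
> 2. If $\|y\|<N\varepsilon$, go to step 4. Otherwise enforce $m_0$.
> 3. While $\|y\|\ge N\varepsilon$, enforce in order the $kN+2$ triples given by Lemma 10, and replace $y$ by the vector $\hat y$ of that lemma.
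> 4. Run GFT until $\|r^t\|_\infty\le3\varepsilon$.

In each round of step 3, the first $kN$ triples trace a loop that rotates $y$ onto a fixed direction in $\mathcal N_0+\mathcal N_1$. The last two triples shrink that direction by a constant factor. They deliberately do not remove it, because the remaining error drives the learner's steps in the next round. Only step 4 observes the learner.

### 4.3 Analysis of Iterative Teaching Dimension

**Arbitrary teachers.** One inequality yields both the greedy guarantee and the lower bound.

**Lemma 8 (Descent).** Let $h$ be any function with $s^t=r^t-h\in\mathcal H$. Then
$$\|s^{t+1}\|^2\le\|s^t\|^2-c_t^2/\gamma_t+2\|h\|_\infty|c_t|.\tag{5}$$
If $\|h\|_\infty\le\varepsilon$, then GFT started at time $t$ reaches error $3\varepsilon$ within $\|s^t\|^2/(3\theta\varepsilon^2)$ steps.

**Theorem 9 (Lower bound).** $\mathrm{ITD}(\varepsilon)\ge\mathcal C(\varepsilon)/(3\Theta)$.

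**Holonomic Functional Teaching.** Each round contracts $y$ and preserves the bound on $\|y\|_V/\|y\|$. All rounds therefore have the same cost.

**Lemma 10 (Contraction for HFT).** The constants $C_0,C_1,C_2$ can be chosen so that $\|P_0g\|_V\le\kappa\|P_0g\|$ and the following holds. Let $y\in\mathcal H_0$ satisfy $\|y\|_V\le\kappa\|y\|$ and $\|y\|\ge N\varepsilon$. Then there are a composition $\Pi$ of $kN+2$ maps $\pi_m$ and a vector $\hat y\in\mathcal H_0$ such that
$$\|\hat y\|\le(1-c)\|y\|,\qquad\|\hat y\|_V\le\kappa\|\hat y\|,\qquad\|\Pi(y-q_0)-(\hat y-q_0)\|\le C\kappa\rho\|y\|.$$
All intermediate images of $y-q_0$ have norm at most $C\|y\|$.

**Theorem 11 (Convergence for HFT).** Under Assumptions 3 and 4, suppose $\mathcal C(\varepsilon)<\infty$ and put $Y=3\,\mathcal C(\varepsilon)\|r^0\|_\infty/\varepsilon$. Then HFT reaches uniform error $3\varepsilon$ after at most
$$\frac C\theta\;\mathcal C(\varepsilon)\;\Lambda(1/Y)^{544}\log^5Y$$
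examples. The constant $C$ depends only on $K$ and $d$.

The overhead is controlled by the smoothness of the kernel.

**Lemma 12.** If the feature map is real analytic on a neighborhood of $\mathcal X$, then $\Lambda(\rho)\le C\log^{d+4}(1/\rho)$. If it is $C^p$ with $p>d+9$, then $\Lambda(\rho)\le C_p\,\rho^{-(d+4)/(p-d-9)}$.

In the first case we call the kernel *analytic*. For such kernels and every continuous target with $\mathcal C(\varepsilon)<\infty$,
$$\mathrm{ITD}(\varepsilon)\ge\frac{\mathcal C(\varepsilon)}{3\Theta},\qquad\mathrm{ITD}(3\varepsilon)\le\frac C\theta\,\mathcal C(\varepsilon)\log^{O(d)}Y.\tag{6}$$
For a $C^\infty$ feature map the logarithmic factor is replaced by $Y^{o(1)}$. When $\theta$ and $\Theta$ are comparable, the two bounds also match in their dependence on the learning rate.

## 5 Examples and Results

Assumptions 3 and 4 remain in force. Implied constants in this section may depend on the target and on $\theta$.

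**Translation-invariant kernels.** Let $K(x,x')=\int e^{i\omega\cdot(x-x')}w(\omega)\,d\omega$, where $w$ is an even probability density. The feature map is isometric to $x\mapsto e^{i\omega\cdot x}\in L^2(w)$. It is $C^p$ if $w$ has $2p$ moments, and analytic if $w$ has an exponential moment.

The Fourier transform of a nonzero compactly supported distribution is analytic, so it cannot vanish on a set of positive measure. Hence Assumption 4 holds once $w$ has four moments. For the same reason, $\mu\mapsto\int K_x\,d\mu(x)$ is injective on finite signed measures on $\mathcal X$. By the Hahn–Banach theorem, expansions are then dense among continuous functions, so $\mathcal C(\varepsilon)$ is always finite. All of this applies to the Gaussian kernel.

**Kernel mixtures.** For these targets the teaching complexity is bounded.

**Corollary 13.** Let $K$ be analytic, and let $f^*-f^0=\int K_x\,d\mu(x)$ for a finite signed measure $\mu$ on $\mathcal X$. Then $\mathrm{ITD}(\varepsilon)=O(\log^{O(d)}(1/\varepsilon))$. A bound of the same form holds for reaching $\|f^T-f^*\|\le\varepsilon$ in the RKHS norm.

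HFT designs its sequence for a given $\varepsilon$. In contrast, GFT and each realization of RFT produce one infinite sequence, and $\varepsilon$ only decides where to stop. No such sequence is uniformly fast.

**Proposition 14.** Suppose that $\mu\mapsto\int K_x\,d\mu$ is injective, and that $f^*-f^0=\int K_x\,d\mu$ with $\mu$ not purely atomic. For any infinite teaching sequence and any $0<\beta<1$, the first time at which $\|r^t\|_\infty\le\varepsilon$ is not $O(\varepsilon^{-\beta})$.

For example, take the Gaussian kernel, $f^0=0$ and $f^*=\int_{\mathcal X}K_x\,dx$. HFT needs polylogarithmically many examples at every accuracy. GFT and RFT need at least $\varepsilon^{-1+o(1)}$ along a sequence $\varepsilon\to0$.

**Source conditions.** Let $\Sigma=\int K_x\otimes K_x\,d\mathbb P(x)$ for a probability measure $\mathbb P$ on $\mathcal X$.

**Corollary 15.** Let $K$ be analytic and $0\le\alpha<1$. If $f^*-f^0\in\Sigma^{\alpha/2}\mathcal H$, then
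$$\mathrm{ITD}(\varepsilon)=O\big(\varepsilon^{-2(1-\alpha)/(1+\alpha)}\log^{O(d)}(1/\varepsilon)\big).$$
If $\mathbb P$ is uniform, some target in this class attains the bound, up to logarithmic factors, along a sequence $\varepsilon\to0$.

On these classes the bound of Berthier et al. (2020) for random examples is $\varepsilon^{-2/(1+\alpha)}$, for the weaker root mean squared error. The case $\alpha=0$ shows that the exponent $2$ cannot be lowered for all of $\mathcal H$ at once, so any polynomial improvement must depend on the target.

## 6 Concluding Remarks

For analytic kernels, the quantity (2) determines the iterative teaching dimension of each target in the sense of (6), and greedy teaching can be exponentially far from optimal. The result concerns the number of examples. The exponent $544$ is far too large for practical use, and we have not bounded the teacher's computation. Reducing the overhead, and finding sharp bounds for rough kernels and for finite pools, remain open.

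# Appendix

## A Additional Discussions

**Comparison of error measures.** Theorem 14 of Zhang et al. (2023a) concerns the discrepancy at the greedy point, which their proofs evaluate as $\max_x|\partial_1\mathcal L(f^t(x),f^*(x))|^2$. With a constant learning rate, Assumption 3 makes this comparable to $\|r^t\|_\infty^2$. For discrepancy $\delta$, they state the ITD bound $O(\psi(2\mathcal L(f^0)/(\tilde\eta\delta)))$. Here $\tilde\eta$ is the least learning rate, and $\psi(t)\le t$ is a sum of $t$ ratios that they take to converge to one. The order is therefore $\delta^{-1}$, or $\varepsilon^{-2}$. In their units, Corollaries 13 and 15 give $\log^{O(d)}(1/\delta)$ and $\widetilde O(\delta^{-(1-\alpha)/(1+\alpha)})$.

**The lower bound in Assumption 3.** Convexity and smoothness alone cannot give Corollary 13. Suppose $\Theta\le1/2$ and $\mathcal L(a,b)=(a-b)^4$ near $a=b$. A step at most halves $\|r^t\|_\infty$, and it changes a small value of $\|r^t\|_\infty$ by only $O(\|r^t\|_\infty^3)$. Every nontrivial target then needs $\Omega(\varepsilon^{-2})$ steps.

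## B Detailed Proofs

### B.1 Descent and the lower bound

**Proof of Lemma 6.** Put $z=s-\pi_m(s)\in\mathcal N_m$. The residual agrees with $z$ on the triple. A step at $x_a$ therefore leaves $\pi_m(s)$ unchanged and replaces $z$ by $z-\gamma z(x_a)K_{x_a}$.

Let $z_1,\dots,z_4$ be the values during one cycle, and put $\delta=\|z_1\|^2-\|z_4\|^2$. Then $\delta\ge\sum_a\gamma_az_a(x_a)^2$. Hence $|z_a(x_a)|\le\sqrt{\delta/\theta}$ and $\|z_{a+1}-z_a\|\le\sqrt\delta$, so $|z_1(x_a)|\le3\sqrt{\delta/\theta}$ for each $a$. The Gram matrices of triples in $M$ are uniformly invertible by compactness. Thus $\|z_1\|^2\le C\sum_az_1(x_a)^2\le C\delta/\theta$, which gives $\|z_4\|^2\le(1-c\theta)\|z_1\|^2$. ∎

**Proof of Lemma 8.** By (1),
$$\|s^{t+1}\|^2=\|s^t\|^2-2c_t\big(r^t(x^t)-h(x^t)\big)+c_t^2K(x^t,x^t).$$
Since $c_tr^t(x^t)=c_t^2/\gamma_t$ and $K(x^t,x^t)\le1/\gamma_t$, this gives (5). If $|r^t(x^t)|>3\varepsilon$, the decrease is at least $\gamma_t|r^t(x^t)|(|r^t(x^t)|-2\varepsilon)\ge3\theta\varepsilon^2$. ∎

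**Proof of Theorem 9.** Suppose $\|r^T\|_\infty\le\varepsilon$. Put $h=r^T$, $g=\sum_{t<T}c_tK_{x^t}$ and $b=\sum_{t<T}|c_t|\ge\|g\|_1$. Summing (5) and applying Cauchy–Schwarz gives
$$\frac{b^2}{\Theta T}\le\|g\|^2+2\varepsilon b.$$
The expansion $g$ is admissible in (2), so both $b/\|g\|$ and $\|g\|/\varepsilon$ are at least $\mathcal C(\varepsilon)^{1/2}$. Dividing by $b^2$ gives $1/(\Theta T)\le3/\mathcal C(\varepsilon)$. ∎

### B.2 Norms and transport

The following inequalities hold for every bounded operator $T$. They are checked on elements of $\mathcal D$ and pass to closed convex hulls:
$$\|f\|\le C\|f\|_V,\qquad\|A\|\le C\|A\|_{\mathcal A},\qquad\|a\otimes b\|_{\mathcal A}\le\|a\|_V\|b\|_V,$$
$$\|Af\|_V\le C\|A\|_{\mathcal A}\|f\|,\qquad\|ATB\|_{\mathcal A}\le C\|A\|_{\mathcal A}\|T\|\,\|B\|_{\mathcal A}.$$
Transposition preserves $\|\cdot\|_{\mathcal A}$. Both gauges are convex and lower semicontinuous, so the triangle inequality applies to convergent series and to integrals. In operator identities, $O(\cdot)$ refers to $\|\cdot\|_{\mathcal A}$.

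Let $B_m$ be the Gram matrix of the triple $m$. Then
$$Q_m=\sum_{a,b}(B_m^{-1})_{ab}\,K_{x_a}\otimes K_{x_b}.\tag{7}$$
Hence $Q_m$ and its first two derivatives in $m$ are bounded in $\|\cdot\|_{\mathcal A}$. Also $\|q_m\|_V\le C\varepsilon$.

Along a path put $P=I-Q$ and $J=[Q',Q]$. Differentiating $Q^2=Q$ gives $QQ'Q=PQ'P=0$ and $[J,Q]=Q'$. Since $J$ is skew-adjoint, the transport is orthogonal, and $(U^\top QU)'=0$ gives $Q(\sigma)U(\sigma)=U(\sigma)Q(0)$. Reversing a path inverts its transport. Holonomies therefore form a group, on which $\operatorname{len}$ is subadditive and invariant under inversion.

For a path or part of a path with at most $n$ segments, $U-I=\int JU$ gives
$$\|Uf\|_V\le\|f\|_V+Cn\|f\|.\tag{8}$$
Moreover,
$$U-I=\int J+\iint_{\sigma'<\sigma}J(\sigma)U(\sigma)U(\sigma')^\top J(\sigma'),$$
so $\|U-I\|_{\mathcal A}\le Cn^2$. Consequently, multiplication by $P_m$, or by the transport along boundedly many segments, increases $\|\cdot\|_V$ and $\|\cdot\|_{\mathcal A}$ by at most a constant factor.

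### B.3 Proof of Proposition 7

Let $\mathcal F$ be a family of skew-adjoint operators that is bounded in $\|\cdot\|_{\mathcal A}$. Say that $\mathcal F$ has *order* $\beta\in(0,1]$ if, for all $A\in\mathcal F$ and $\delta\in[0,1/2]$, there is a holonomy $W$ with
$$\operatorname{len}(W)\le C,\qquad\|W-I-\delta A\|_{\mathcal A}\le C|\delta|^{1+\beta}.$$
The same then holds for all real $\delta$: transpose for negative $\delta$, and take $W=I$ for $|\delta|>1/2$.

**Step 1: closure rules.** Suppose $W_j$ corresponds to $(A_j,\delta_j)$, and $\delta=\sum_j|\delta_j|$ is bounded by a constant. Expanding the product gives
$$\prod_jW_j=I+\sum_j\delta_jA_j+O(\delta^{1+\beta}),\tag{9}$$
with a constant independent of the number of factors. In particular, linear combinations with boundedly many terms and bounded coefficients preserve the order. So does conjugation by holonomies of bounded length.

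Commutators halve the order. Indeed, if $W_1,W_2$ correspond to $(A_1,\tau),(A_2,\tau)$, then
$$W_1W_2W_1^\top W_2^\top-I=[W_1-I,W_2-I]\,W_1^\top W_2^\top=\tau^2[A_1,A_2]+O(\tau^{2+\beta}).$$

We use two consequences of the identity
$$[a\wedge b,e\wedge f]=\langle b,e\rangle\,a\wedge f-\langle b,f\rangle\,a\wedge e-\langle a,e\rangle\,b\wedge f+\langle a,f\rangle\,b\wedge e.$$
Both are meant uniformly over families.

*Transitivity.* Let $a,b,f$ be unit vectors. If $a\wedge b$ and $b\wedge f$ have order $\beta$, then $a\wedge f$ has order $\beta/2$, because
$$a\wedge f=[a\wedge b,b\wedge f]+\langle b,f\rangle\,a\wedge b+\langle a,b\rangle\,b\wedge f.$$

*Linking.* Let $E,F$ be subspaces of dimension at least three, such that wedges of unit vectors within $E$ and within $F$ have order $\beta$. Suppose some unit vectors $e\in E$, $f\in F$ have $\langle e,f\rangle\ge1/2$. Then $a\wedge b$ has order $\beta/8$ for all unit $a\in E$, $b\in F$.

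To see this, choose a unit $f'\in F$ orthogonal to $e$, and a unit $e'\in E$ orthogonal to $f$ and $f'$. Then $[e'\wedge e,f\wedge f']=\langle e,f\rangle\,e'\wedge f'$, so $e'\wedge f'$ has order $\beta/2$. Now apply transitivity twice along $a,e',f',b$.

**Step 2: small triangles.** Fix $m\in M$ and $\xi,\zeta\in M-m$, and write $P,Q$ for $P_m,Q_m$. For $0\le\tau\le1$, let $U$ be the transport around the triangle $m,\ m+\tau\xi,\ m+\tau\zeta$. Put $\Delta(\sigma)=Q(\sigma)-Q$, so that $\Delta,\Delta'=O(\tau)$ and $J=[\Delta',Q+\Delta]$. Iterating the differential equation gives
$$U=I+\int[\Delta',Q+\Delta]+\int[\Delta',Q][\Delta,Q]+O(\tau^3).$$
Therefore
$$PUP=P+\int P[\Delta',\Delta]P-\int P\Delta'Q\Delta P+O(\tau^3).$$
Since $Q(\sigma)$ is a projection, $P\Delta P=P\Delta^2P=O(\tau^2)$. We may thus replace $Q$ by $I$ in the last integral, which leaves $PUP=P-\int P\Delta\Delta'P+O(\tau^3)$. Linearizing $\Delta$ and integrating around the triangle yields
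$$PUP=P-\tfrac12\tau^2\,\Omega_m(\xi,\zeta)+O(\tau^3),\qquad\Omega_m(\xi,\zeta)=P[\partial_\xi Q,\partial_\zeta Q]P.$$

Let $U_m$ be the transport along the segment from $m_0$ to $m$. Going to $m$, around the triangle, and back gives the holonomy $I-\frac12\tau^2U_m^\top\Omega_m(\xi,\zeta)U_m+O(\tau^3)$. Hence the operators $U_m^\top\Omega_m(\xi,\zeta)U_m$ have order $1/2$. Since $M$ contains a ball, each coordinate vector is a bounded multiple of a difference of two elements of $M-m$. By bilinearity, the conclusion also holds for coordinate directions.

Let $\partial_{ai}$ differentiate in coordinate $i$ of the point $x_a$, and put $v_{ai}=P\,\partial_iK_{x_a}$. By (7),
$$P\,\partial_{ai}Q=v_{ai}\otimes\sum_b(B_m^{-1})_{ab}K_{x_b},$$
and so
$$P[\partial_{ai}Q,\partial_{bj}Q]P=(B_m^{-1})_{ab}\;v_{ai}\wedge v_{bj}.\tag{10}$$

**Step 3: rotations within one subspace.** Put $w_{ai}=U_m^\top v_{ai}$ and $E_m=\operatorname{span}\{w_{ai}\}\subset\mathcal H_0$. These $3d$ vectors depend continuously on $m$ and are independent by Assumption 4. By compactness they form uniformly well-conditioned bases.

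All entries of $B_m$ are positive. If two of the three entries above the diagonal of $B_m^{-1}$ vanished, then $B_m^{-1}$, and hence $B_m$, would be block diagonal after a permutation. So at least two are nonzero. By compactness, for each $m$ there is an index $a$ with $|(B_m^{-1})_{ab}|\ge c$ for both $b\ne a$.

By (10), the corresponding wedges $w_{ai}\wedge w_{bj}$ have order $1/2$. Any other two basis vectors have a common partner among these pairs. By transitivity and linearity, wedges of unit vectors within $E_m$ have order $1/4$, uniformly in $m$.

**Step 4: rotations between subspaces.** We claim that
$$\mathcal F=\{e\wedge f:\ e\in E_m,\ f\in E_{m'},\ \|e\|=\|f\|=1,\ m,m'\in M\}$$
has order $1/64$. By uniform continuity, linking applies to $E_m,E_{m'}$ whenever $|m-m'|\le c$. Subdividing a segment into boundedly many pieces and using transitivity shows that $\mathcal F$ has some order $\beta_0>0$, which may depend on the kernel.

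To remove this dependence, take $e,f$ as above, with the sign of $f$ chosen so that $\langle e,f\rangle\ge0$. For some $t\in[0,1]$, the rotation $\exp(t\,f\wedge e)$ sends $e$ to $(e+f)/\|e+f\|$. Let $W$ be the $n$th power of a holonomy corresponding to $(f\wedge e,t/n)$. It lies within $Cn^{-\beta_0}$ of that rotation in operator norm, which is at most $1/5$ for a constant $n$.

The unit vector $We$ then has inner product at least $2^{-1/2}-1/5>1/2$ with both $e$ and $f$. Wedges within $WE_m$ have order $1/4$ by conjugation. By linking, $e\wedge We$ and $We\wedge f$ have order $1/32$. Transitivity proves the claim.

**Step 5: rotations between kernel functions.** Given $x$, choose a triple $m$ containing it, and follow the segment $m(\sigma)$ from $m_0$ to $m$. The vector $P_0U(\sigma)^\top K_x$ equals $P_0K_x$ at $\sigma=0$ and vanishes at $\sigma=1$. Differentiating it gives
$$P_0K_x=\int_0^1a_x(\sigma)\,d\sigma,\qquad a_x(\sigma)=U(\sigma)^\top P(\sigma)Q'(\sigma)Q(\sigma)K_x\in E_{m(\sigma)}.$$
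By Section B.2, $a_x$ and $a_x'$ are bounded in $\|\cdot\|_V$. A Riemann sum with $p$ terms therefore has $V$-error at most $C/p$.

Now let $A=\sum_{i,j\le n}c_{ij}\,P_0K_{z_i}\wedge P_0K_{z_j}$ with $\sum|c_{ij}|\le b\le1$. Up to $O(b/p)$, this is a combination of $n^2p^2$ members of $\mathcal F$ with total weight at most $Cb$. By (9), there is a holonomy $W$ with
$$\operatorname{len}(W)\le Cn^2p^2,\qquad\|W-I-A\|_{\mathcal A}\le Cb\,(b^{1/64}+1/p).\tag{11}$$

**Step 6: refinement.** Write $\Lambda=\Lambda(\rho)$ and $\delta_0=c_0\Lambda^{-130}$ for a small constant $c_0$. Let $A=P_0AP_0$ be skew-adjoint with $\|A\|_{\mathcal A}\le\delta\le\delta_0$.

Approximate $A$ within $\rho\delta$ in operator norm by a finite combination of tensors $a\otimes b$, with $a,b\in\mathcal D$ and total weight at most $\delta$. Replace each factor by its approximation from Definition 2. Then apply the contraction $T\mapsto P_0(T-T^\top)P_0/2$, which fixes $A$. The result $A_1$ has the form considered in Step 5, with $n\le\Lambda$ and $b=\Lambda^2\delta$, and $\|A-A_1\|\le C\rho\delta$. Both operators are skew-adjoint, so $\|e^A-e^{A_1}\|\le C\rho\delta$.

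Apply (11) to $A_1$ with $p=\lceil\Lambda^2/c_0\rceil$. We obtain $W_1$ with $\operatorname{len}(W_1)\le Cc_0^{-2}\Lambda^6$ and
$$\|W_1^\top e^{A_1}-I\|_{\mathcal A}\le C\Lambda^2\delta\big((\Lambda^2\delta_0)^{1/64}+1/p\big)\le C(c_0^{1/64}+c_0)\,\delta.$$
The operator $W_1^\top e^{A_1}$ is orthogonal and is the identity on $\mathcal N_0$. Fix $c_0$ small enough. Then its power series logarithm $A'$ is skew-adjoint, equals $P_0A'P_0$, and satisfies
$$\|A'\|_{\mathcal A}\le\delta/2,\qquad\|e^A-W_1e^{A'}\|\le C\rho\delta.$$

Repeat this $\lceil\log_2(1/\rho)\rceil$ times and drop the last exponential. The errors sum geometrically. We get a holonomy of length at most $C\Lambda^6\log(1/\rho)$ within $C\rho\delta_0$ of $e^A$.

Finally, for $\|A\|_{\mathcal A}\le a$, apply this to $A/n$ with $n=\lceil a/\delta_0\rceil$ and take the $n$th power. The error is at most $Ca\rho$, and the length is at most $Ca\Lambda^{136}\log(1/\rho)$. ∎

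### B.4 The upper bound

**Proof of Lemma 10.**

*A contracting direction.* The operator $P_0P_1$ maps the three-dimensional space $(\mathcal N_0+\mathcal N_1)\cap\mathcal H_0$ to itself and is self-adjoint there. Let $u$ be a unit eigenvector, with eigenvalue $\lambda=\|P_1u\|^2$. We have $\lambda<1$ because $u$ cannot be orthogonal to $\mathcal N_0+\mathcal N_1$, and $\lambda>0$ because $\|P_0-P_1\|<1$. Also $\|u\|_V\le C$.

Since $\|P_0g\|_V\le C\|g\|_1$, inequality (3) lets us choose $C_0$ so that $\|P_0g\|_V\le\kappa\|P_0g\|$ and $\kappa\ge4\|u\|_V$.

*The loop.* Put $R=\|y\|$. Choose the sign of $u$ so that its angle $\varphi$ with $y$ is at most $\pi/2$. Let $A=(\varphi/\sin\varphi)\,u\wedge(y/R)$, with $A=0$ if $\varphi=0$. Then $e^Ay=Ru$ and $\|A\|_{\mathcal A}\le C\kappa$. For large $C_1$, Proposition 7 gives a loop with at most $k$ segments whose holonomy satisfies
$$\|Wy-Ru\|\le C\kappa\rho R.\tag{12}$$
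Pad the loop with constant segments so that it has exactly $k$. Cut each segment into $N$ equal parts, which gives triples $m^{(0)}=m_0,\dots,m^{(kN)}=m_0$. Let $\Pi$ apply the maps $\pi_m$ for $m^{(1)},\dots,m^{(kN)},m_1,m_0$, in this order.

*Discretization.* Use the superscript $(j)$ for objects attached to $m^{(j)}$. After $j\le kN$ projections the state is $y^{(j)}-q^{(j)}$, where $y^{(0)}=y$ and
$$y^{(j)}=P^{(j)}y^{(j-1)}-P^{(j)}q^{(j-1)}.$$
Since $P^{(j)}q^{(j-1)}=(Q^{(j-1)}-Q^{(j)})q^{(j-1)}$, this term has $V$-norm at most $C\varepsilon/N\le CR/N^2$. In particular $\|y^{(j)}\|\le R+Ck\varepsilon\le CR$. This proves the claim about intermediate images, as the last two projections add at most $C\varepsilon$.

Let $U^{(j)}$ be the transport from $m^{(j-1)}$ to $m^{(j)}$. Because $JP=-Q'P$, both $U^{(j)}P^{(j-1)}$ and $P^{(j)}P^{(j-1)}$ equal $P-N^{-1}Q'P+O(N^{-2})$, with $P$ and $Q'$ evaluated at the start of the piece. Hence
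$$y^{(j)}=U^{(j)}y^{(j-1)}+e_j,\qquad\|e_j\|_V\le CR/N^2.$$
Transport these $kN$ errors to the end of the loop, using orthogonality for $\|\cdot\|$ and (8) for $\|\cdot\|_V$. The last two projections multiply by $P_0P_1$ and add a vector of $V$-norm at most $C\varepsilon\le CR/N$. Thus
$$\Pi(y-q_0)=P_0P_1Wy+e-q_0,$$
where $e\in\mathcal H_0$ and
$$\|e\|\le\frac{CkR}{N}\le\frac{CR}{C_2},\qquad\|e\|_V\le\frac{Ck^2R}{N}\le\frac{C\kappa R}{C_2}.$$
Here $C$ does not depend on $C_2$.

*Contraction.* Choose $C_2$ so that $\|e\|\le\frac12\min(\lambda,1-\lambda)R$ and $\|e\|_V\le\lambda\kappa R/4$. Put $\hat y=\lambda Ru+e$. Then
$$\frac\lambda2R\le\|\hat y\|\le\frac{1+\lambda}2R,\qquad\|\hat y\|_V\le\lambda R\|u\|_V+\frac{\lambda\kappa R}4\le\frac{\lambda\kappa R}2\le\kappa\|\hat y\|.$$
The remaining assertion follows from (12) and $P_0P_1u=\lambda u$. ∎

**Proof of Theorem 11.** Suppose first that $\|g\|/\varepsilon\le\|g\|_1/\|g\|$. Then $\|P_0g\|<N\varepsilon$, so the algorithm runs only GFT. By Lemma 8 it uses at most $\|g\|^2/(3\theta\varepsilon^2)\le\mathcal C(\varepsilon)/\theta$ examples.

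Otherwise $(\|g\|_1/\|g\|)^2\le2\mathcal C(\varepsilon)$, so $\kappa^2\le C\,\mathcal C(\varepsilon)$. The reproducing property gives $\|g\|^2\le\|g\|_1\|g\|_\infty$. Hence
$$\|g\|\le\sqrt{2\mathcal C(\varepsilon)}\cdot\tfrac43\|r^0\|_\infty\le2\,\mathcal C(\varepsilon)\|r^0\|_\infty,$$
and therefore $1/\rho\le Y$.

We claim that $\|s^t\|\le CN\varepsilon$ when step 4 begins. If $\|P_0g\|<N\varepsilon$, this follows from (3). Assume instead that $\|P_0g\|\ge N\varepsilon$, so that $k\le N\le1/\rho$. By Lemma 10 there are at most $C\log(1/\rho)$ rounds. The number of enforced triples is thus
$$n\le CkN\log(1/\rho)\le C\rho^{-3}.$$

Define a planned state that starts at $g$, applies each $\pi_m$ exactly, and is reset to $\hat y-q_0$ at the end of each round. By Lemma 10 its norm is always at most $C\|g\|$. The resets have total size at most $C\kappa\rho\|g\|\le C\kappa\varepsilon$, since $\|y\|$ decays geometrically.

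Let $d_i$ be the distance between the true and planned states after $i$ triples. The maps $\pi_m$ are nonexpansive. For large $C_3$, Lemma 6 therefore gives
$$d_{i+1}\le d_i+C\rho^4(\|g\|+d_i)+(\text{size of the reset, if any}).$$
Since $n\rho^4\le C\rho$ and $\rho\|g\|\le\varepsilon$, we obtain $d_n\le C\kappa\varepsilon$. The final planned state has norm at most $N\varepsilon+C\varepsilon$, which proves the claim.

Steps 2 and 3 use at most $C\theta^{-1}kN\log^2(1/\rho)\le C\theta^{-1}\kappa^2D^3\log^2(1/\rho)$ examples. By Lemma 8, step 4 uses at most $C\theta^{-1}N^2\le C\theta^{-1}\kappa^2D^4$. Both are at most $C\theta^{-1}\mathcal C(\varepsilon)\Lambda(1/Y)^{544}\log^5Y$. ∎

**Proof of Lemma 12.** Let $z_i$ be the $(n+1)^d$ tensor Chebyshev nodes, with Lagrange polynomials $l_i$, where $n\ge2$. The classical bound on the Lebesgue constant gives $\sum_i|l_i(x)|\le C\log^dn\le Cn$. Markov's inequality, $\|F'\|_\infty\le2n^2\|F\|_\infty$ for polynomials of degree $n$ on $[0,1]$, applied to $\sum_i\pm l_i$, gives
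$$\sum_i|\partial^\nu l_i(x)|\le Cn^5\qquad(|\nu|\le2).$$

Truncate the $\mathcal H$-valued Chebyshev series of the feature map at degree $n$ in each variable, and let $\omega_n$ be the $C^2$ norm of the remainder. Interpolation reproduces the truncated series, so
$$\Big\|\partial^\nu K_x-\sum_i\partial^\nu l_i(x)K_{z_i}\Big\|\le Cn^5\omega_n.$$
Thus $\Lambda(\rho)\le Cn^{d+4}$ whenever $Cn^5\omega_n\le\rho$.

The Chebyshev polynomial with multi-index $j\neq0$ has $C^2$ norm $O(|j|^4)$. Its coefficient has norm $O(e^{-c|j|})$ in the analytic case and $O(|j|^{-p})$ in the $C^p$ case. Hence $\omega_n\le Ce^{-cn}$ or $\omega_n\le C_pn^{d+4-p}$, respectively. Solving for $n$ gives both bounds. ∎

### B.5 Proofs for Section 5

Constants here may depend on the target. For $f^*\in\mathcal H$, inequality (5) with $h=0$ shows that $\|r^t\|$ is nonincreasing and that
$$\sum_{t\le j<t+n}|c_j|\le\sqrt n\,\|r^t\|.\tag{13}$$
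If $r^0=\int K_x\,d\mu$, put $b_t=|\mu|(\mathcal X)+\sum_{j<t}|c_j|$. The reproducing property then gives
$$\|r^t\|^2\le b_t\|r^t\|_\infty.\tag{14}$$

**Proof of Corollary 13.** The function $r^0$ is an $\mathcal H$-limit of expansions with $\|g\|_1\le|\mu|(\mathcal X)$. Hence $\mathcal C(\varepsilon)\le(|\mu|(\mathcal X)/\|r^0\|)^2$ for every $\varepsilon$, and (6) gives the first claim. For the RKHS norm, teach to uniform error $\varepsilon^3$. By (13) and (14), $\|r^T\|^2\le C\sqrt T\,\varepsilon^3$. This is at most $\varepsilon^2$ for small $\varepsilon$, because $T$ is polylogarithmic. ∎

**Proof of Proposition 14.** Suppose the hitting time is $O(\varepsilon^{-\beta})$. Then $\min_{j\le t}\|r^j\|_\infty\le Ct^{-1/\beta}$ for $t\ge1$. By (14) and monotonicity, $\|r^t\|^2\le Cb_tt^{-1/\beta}$. Now (13) gives
$$\sqrt{b_{2t}}-\sqrt{b_t}\le\frac{\sqrt t\,\|r^t\|}{2\sqrt{b_t}}\le Ct^{(1-1/\beta)/2}.$$
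Summing over powers of two shows that $b_t$ is bounded. Hence $r^t\to0$ and $\sum_t|c_t|<\infty$. By injectivity, $\mu=\sum_tc_t\delta_{x^t}$. This measure is purely atomic, a contradiction. ∎

**Proof of Corollary 15.**

*Upper bound.* Let $g_0$ be any expansion and put $s=r^0-g_0$. While some $|s(x)|$ exceeds $\varepsilon$, replace $s$ by $s-s(x)K_x$. Each replacement lowers $\|s\|^2$ by at least $s(x)^2\ge\varepsilon|s(x)|$. The process therefore ends with an admissible $g$ satisfying $\|g\|_1\le\|g_0\|_1+\|r^0-g_0\|^2/\varepsilon$. Since $\|g\|\ge\frac23\|r^0\|_\infty$,
$$\mathcal C(\varepsilon)^{1/2}\le C\big(\|g_0\|_1+\|r^0-g_0\|^2/\varepsilon\big).$$

Write $r^0=\Sigma^{\alpha/2}w$ and put $v=\Sigma^{\alpha/2-1}\mathbf 1_{[\lambda,\infty)}(\Sigma)w$. Then $\|r^0-\Sigma v\|\le\lambda^{\alpha/2}\|w\|$. Moreover, $\Sigma v=\int v(x)K_x\,d\mathbb P$ is an $\mathcal H$-limit of expansions $g_0$ with
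$$\|g_0\|_1\le\int|v|\,d\mathbb P\le\langle v,\Sigma v\rangle^{1/2}\le\lambda^{(\alpha-1)/2}\|w\|.$$
Taking $\lambda=\varepsilon^{2/(1+\alpha)}$ gives $\mathcal C(\varepsilon)\le C\varepsilon^{-2(1-\alpha)/(1+\alpha)}$. Now apply (6).

*Lower bound.* For uniform $\mathbb P$, the operator $\Sigma$ is compact and injective on the infinite-dimensional space $\mathcal H$. Choose orthonormal eigenvectors $e_j$ with eigenvalues $0<\lambda_j\le2^{-j}$, so that $\|e_j\|_{L^2}=\lambda_j^{1/2}$.

By the proof of Lemma 12, $e_j$ is uniformly within $Ce^{-cn}$ of a polynomial $F$ of degree $n$ in each variable. Expanding in Legendre polynomials gives $\|F\|_\infty\le(n+1)^d\|F\|_{L^2}$. Taking $n$ of order $\log(1/\lambda_j)$ shows that
$$\|e_j\|_\infty\le C\lambda_j^{1/2}\log^d(1/\lambda_j).$$

Let $r^0=\sum_{j\ge1}j^{-1}\lambda_j^{\alpha/2}e_j$ and $\varepsilon_j=\lambda_j^{(1+\alpha)/2}/(2j)$. If $\|r^T\|_\infty\le\varepsilon_j$, then
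$$|\langle r^T,e_j\rangle|=\lambda_j^{-1}\Big|\int r^Te_j\,d\mathbb P\Big|\le\frac{\lambda_j^{\alpha/2}}{2j}.$$
Hence $\|e_j\|_\infty\sum_{t<T}|c_t|\ge\langle r^0-r^T,e_j\rangle\ge\lambda_j^{\alpha/2}/(2j)$. By (13) and $j\le\log_2(1/\lambda_j)$,
$$T\ge\frac{c\,\lambda_j^{\alpha-1}}{\log^{2d+2}(1/\lambda_j)}\ge\frac{c\,\varepsilon_j^{-2(1-\alpha)/(1+\alpha)}}{\log^{2d+4}(1/\varepsilon_j)}.$$
∎
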